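# Universal Subset Sampling and Reconstruction of Time-Vertex Graph Signals with Distributed Sparse Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensors and sampling instants for a finite time-vertex graph signal (FTVGS) must often be fixed before its spectrum is known. Entire rows and columns of the $N\times T$ signal matrix then go unobserved. We ask for one design of this kind that recovers every signal in a sparse class. For $B\le T$ and fixed $\epsilon>0$, we construct $BT^{o(1)}$ instants, independent of the graph, with the following lifting property. Suppose a vertex set recovers all static graph signals with $k$-sparse spectrum by $\ell_1$ minimization, with null space constant below $1/2-\epsilon$. Then the same vertices, read at these instants, recover every FTVGS whose joint spectrum has at most $k$ nonzero entries per temporal frequency, $B$ per graph frequency, and $kB$ in total. Reconstruction is convex and stable in the spectral $\ell_1$ norm. On any graph, if each coefficient is counted with the coherence of its eigenvector, then $\tilde O(k)$ random vertices and $\tilde O(s)$ random entries of the resulting submatrix suffice, with high probability, for all such signals of total sparsity $s\le kB$ at once. When all coherences are $(NT)^{o(1)}$, the numbers of vertices, instants and samples are simultaneously optimal up to $(NT)^{o(1)}$. In contrast, $o(T^{1/4})$ uniformly random instants lack the lifting property with high probability, even for $B=32$.

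## I. Introduction

Measurements from sensor, traffic and brain networks vary over both an irregular domain and time. Time-vertex signal processing represents a finite record of such data by a matrix, called a finite time-vertex graph signal (FTVGS). Its joint spectrum is obtained by combining the graph Fourier transform with the discrete Fourier transform [2].

Sampling an FTVGS has three costs: the number of vertices that carry a sensor, the number of instants at which the network is active, and the number of samples. When the spectral support is known, the samples can be tailored to it [3]–[5]. For unknown support, Sheng, Shu, Feng and Hu [1] proposed subset random sampling, which selects some rows and columns and then observes random entries of that submatrix.

The analysis in [1] assumes low rank, incoherence and bounded differences. These hypotheses cannot determine an unobserved row exactly. Rescaling that row slightly preserves the rank and the samples, and changes the other parameters arbitrarily little. The algorithm of [1] also uses spectral sparsity, which does link the missing rows and columns to the observed ones.

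This leaves a basic question. A deployed network must serve every signal that later occurs. How few vertices, instants and samples can a *single* design use if it must stably recover *all* signals with a sparse joint spectrum?

We answer this question up to subpolynomial factors for incoherent graphs, and give sufficient conditions for all graphs. The one essential change to the scheme of [1] is that the instants are constructed rather than drawn uniformly. Our contributions are as follows.

- We construct a schedule of $BT^{o(1)}$ instants that lifts static recovery to time-vertex recovery on every graph (Theorem 1). The recoverable sparsity grows from $k$ to $kB$, for spectra with at most $k$ entries per column and $B$ per row. No sensor is added, and the null space constant increases by an arbitrarily small fixed amount.
- We prove that random vertices, this schedule and random entries give one design for all such signals, with sparsity weighted by eigenvector coherence (Theorem 2). A convex program reconstructs them stably in the spectral $\ell_1$ norm (Theorem 3).
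- We give lower bounds that match all three costs up to $(NT)^{o(1)}$ when the coherence is $(NT)^{o(1)}$ (Proposition 1). We also show that a uniformly random set of $o(T^{1/4})$ instants cannot replace the schedule in Theorem 1 (Proposition 2).

Section II reviews earlier work and Section III gives the model. Section IV presents the scheme and its guarantees, and Section V treats reconstruction. Section VI discusses examples and limitations, and Section VII concludes. The proofs are in the appendices.

We write $e(x)=\exp(2\pi\mathrm i x)$ and $[n]=\{1,\dots,n\}$. The fractional part of $x$ is $\{x\}$. For a matrix, $\|\mathbf F\|_1$ is the sum of the moduli of its entries, and $\mathbf F_\Omega$ is its restriction to $\Omega$. Lists of vertices, instants or samples may contain repetitions, and $|\cdot|$ denotes their length. The root mean square of a signal over a list $\mathcal S$ is $\|\cdot\|_{\mathcal S}$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors.

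## II. Related Works

### A. Deterministic Sampling of FTVGS

Separate sampling [3] uses as many vertices and instants as the spectrum has nonzero rows and columns. Critical sampling [4], [5] reduces the number of samples to the number of nonzero coefficients. These designs depend on the support.

For unknown support, explicit designs have been studied mainly for a single vector. Examples are the Fourier sampling sets of [11] and the restricted isometries of [10]. In our problem one factor of the measurement matrix is dictated by the graph, and the samples must fit in a small submatrix.

### B. Random Sampling of FTVGS

The conditions of [1] require at least as many selected rows and columns as the rank of the signal. Kronecker compressed sensing [6], [7] covers all $s$-sparse spectra, but each factor must then handle sparsity $s$ by itself.

Dasarathy et al. [8] showed that bounding the number of nonzero entries in each row and column removes this obstacle. They called such matrices distributed sparse. Their theorem concerns one fixed matrix and random binary sketches, rather than point samples. Clum and Mixon [9] analyzed Fourier samples on random sumsets, also for one fixed signal. We know of no earlier guarantee for point samples that is stable, uniform over unknown supports, and nearly optimal in all three costs.

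### C. Hashing and Sparse Recovery

Several ingredients of our proof are borrowed. Binning frequencies by dilation and filtering is standard in sparse Fourier algorithms [12]. Cheraghchi and Indyk [13] implemented linear lossless condensers with Walsh–Hadamard samples.

Our Lemma 1 adapts Trevisan's extractor argument [14] to the cyclic group. It uses the Nisan–Wigderson construction [15] with the weak designs of [16]; the connection with lossless condensers is due to [17]. Splitting coordinates into buckets and applying an inner matrix to each bucket appears in [18], and expansion is used for $\ell_1$ recovery in [19].

Theorem 1 shows that an arbitrary given sensor array can serve as the inner matrix, at its full static sparsity level.

## III. Model

Let $\mathcal G$ be an undirected weighted graph with $N$ vertices, and let time range over $\mathbb Z_T$, where $T\ge3$. The columns of $\Psi\in\mathbb C^{N\times N}$ form an orthogonal basis of Laplacian eigenvectors. Each column is scaled so that its largest entry has modulus one. Every FTVGS $\mathbf X\in\mathbb C^{N\times T}$ has a unique expansion
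$$
\mathbf X(v,t)=\sum_{i\in[N]}\sum_{j\in\mathbb Z_T}\mathbf F(i,j)\,\Psi(v,i)\,e(tj/T). \tag{1}
$$
We call $\mathscr F(\mathbf X)=\mathbf F$ its joint spectrum. The scaling gives $\max_{v,t}|\mathbf X(v,t)|\le\|\mathbf F\|_1$.

As in weighted sparse recovery [20], graph frequency $i$ has a positive integer weight $\omega_i$. We use either *unit weights* or the *coherence weights*
$$
\mu_i=\left\lceil N/\|\Psi(:,i)\|_2^2\right\rceil,\qquad \mu=\max_i\mu_i .
$$
An eigenvector of constant modulus has $\mu_i=1$, while a localized one has a large weight. The weight of $\Omega\subseteq[N]\times\mathbb Z_T$ is $\omega(\Omega)=\sum_{(i,j)\in\Omega}\omega_i$.

**Definition 1.** For positive integers $k,B,s$, a set $\Omega$ is *$(k,B,s)$-distributed* if each of its columns has weight at most $k$, each of its rows has at most $B$ elements, and $\omega(\Omega)\le s$. A spectrum is $(k,B,s)$-distributed if its support is.

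For a nonempty list $\mathcal I$ of vertices, we use a robust null space property that concerns static signals only.

**Assumption 1** (static recovery with parameters $k,\rho,\tau$). For every $\mathbf x\in\mathbb C^N$ and every $\xi\in[0,1]^N$ with $\omega(\xi):=\sum_i\omega_i\xi(i)\le k$,
$$
\sum_i\xi(i)|\mathbf x(i)|\le\rho\|\mathbf x\|_1+\tau\sqrt{\omega(\xi)}\,\|\Psi\mathbf x\|_{\mathcal I}. \tag{2}
$$

For unit weights it suffices to check (2) for indicators of sets of size at most $k$. Every admissible $\xi$ is a convex combination of these, and the square root is concave.

Still for unit weights, Assumption 1 holds with some $\rho<1/2$ and some finite $\tau$ exactly when $\ell_1$ minimization recovers every $k$-sparse $\mathbf x$ from the values of $\Psi\mathbf x$ on $\mathcal I$. For vectors with $\|\Psi\mathbf x\|_{\mathcal I}=0$, this is the null space characterization [21, Ch. 4] together with compactness. For a general vector, split $\Psi\mathbf x$ into its parts on and off $\mathcal I$ and absorb the first part into the last term of (2).

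## IV. Universal Subset Sampling

### A. Sampling Scheme

Fix an integer $1\le B\le T$ and $0<\epsilon\le1/2$. We define a random assignment of temporal frequencies to buckets, and a filter for each bucket. The schedule contains the instants needed by these filters for all outcomes, so the schedule itself is deterministic.

*Parameters.* Set
$$
q=\max\{8,\lceil \exp((\ln B)^{1/3})\rceil\},\qquad u_0=\max\{1,\lceil\log_qB\rceil\},
$$
$$
\gamma=\frac{\epsilon}{48qu_0},\qquad \ell=\left\lceil\log_2\!\big(4\gamma^{-2}\ln(4T)\big)\right\rceil .
$$
While $u_p\ge3$, put $n_p=\lfloor u_p/3\rfloor$ and $u_{p+1}=u_p-n_p$. Let $P$ be the first index with $u_P\le2$. Then set
$$
K_p=4^p\gamma^{-2}q^{u_p},\quad n_*=\lceil4\ln(8K_P/\epsilon)\rceil,\quad n=n_*+\sum_{p<P}n_p,\quad Q=\lceil32qn^2/\epsilon^2\rceil .
$$

*Multipliers.* Fix a map $\Sigma:\{0,1\}^\ell\to\mathbb Z_T$ such that
$$
\Big|2^{-\ell}\sum_z e(\Sigma(z)\Delta/T)\Big|\le\gamma\qquad\text{for all }\Delta\in\mathbb Z_T\setminus\{0\}. \tag{3}
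$$
Fix also maps $\phi_1,\dots,\phi_{u_0}:[\ell]\to[2\ell]$ such that
$$
\sum_{a'<a}2^{\operatorname{agr}(a,a')}\le2(a-1)\qquad\text{for all }a, \tag{4}
$$
where $\operatorname{agr}(a,a')$ counts the points at which $\phi_a$ and $\phi_{a'}$ agree. Appendix A shows that these maps exist.

In each phase $p=0,\dots,P-1$, draw a fresh uniform array $y\in\{0,1\}^{\ell\times2\ell}$ and form the $n_p$ multipliers
$$
\Sigma\big(y(1,\phi_a(1)),\dots,y(\ell,\phi_a(\ell))\big),\qquad a\in[n_p].
$$
Append $n_*$ further multipliers, obtained by applying $\Sigma$ to independent uniform inputs. Call the resulting sequence $\sigma_1,\dots,\sigma_n$. Draw one more independent multiplier $\sigma_0$ in the same way.

*Buckets and filters.* Let $\theta_1,\dots,\theta_n$ be uniform on $[0,1)$, independent of each other and of the multipliers. The bucket of frequency $j$ is the digit string
$$
h(j)=\big(\lfloor q\{\sigma_aj/T+\theta_a\}\rfloor\big)_{a\in[n]}.
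$$
Let $g$ be the convolution on $\mathbb R/\mathbb Z$ of the indicator of $[0,1/q)$ with the Fejér kernel $Q^{-1}(\sin\pi Qx/\sin\pi x)^2$. Its Fourier coefficients $\hat g(m)$ vanish for $|m|\ge Q$. The filter of a bucket $\beta\in\{0,\dots,q-1\}^n$ is
$$
w_\beta(j)=\prod_{a=1}^n g(\sigma_aj/T+\theta_a-\beta_a/q).
$$

*Schedule.* Let $\mathcal J_0\subseteq\mathbb Z_T$ consist of all sums $\sigma_0+\sum_am_a\sigma_a$ with $|m_a|<Q$, over all possible multiplier sequences. For $t\in\mathcal J_0$ define
$$
\nu(t)=\mathbb E\sum_{\mathbf m:\ \sigma_0+\sum_am_a\sigma_a=t}\ \prod_{a=1}^n q|\hat g(m_a)|^2 . \tag{5}
$$
The *schedule* $\mathcal J(T,B,\epsilon)$ lists each $t\in\mathcal J_0$ with a positive integer multiplicity between $|\mathcal J_0|\nu(t)$ and $|\mathcal J_0|\nu(t)+2$.

> **Algorithm 1: Universal subset sampling**
>
> 1. Draw a list $\mathcal I$ of independent uniform vertices.
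> 2. Set $\mathcal J=\mathcal J(T,B,1/16)$.
> 3. Draw a list $\mathcal S$ of independent uniform entries of the list $\mathcal I\times\mathcal J$.
> 4. Observe $\mathbf X$ on $\mathcal S$.

### B. Sufficient Conditions

The first lemma says that the buckets separate most members of every small set of frequencies. Its proof is in Appendix A.

**Lemma 1.** Every $R\subseteq\mathbb Z_T$ with $|R|\le B$ satisfies $\mathbb E|h(R)|\ge(1-\epsilon/4)|R|$.

The second lemma shows that the schedule is short and controls the filter outputs. Put
$$
\Lambda=\ln\frac{\ln(16T)}{\epsilon},\qquad \Gamma=\exp\!\Big(C\Lambda\big((\ln B)^{2/3}+\Lambda^2\big)\Big). \tag{6}
$$
For fixed $\epsilon$ we have $\Gamma=T^{o(1)}$, uniformly in $B\le T$.

**Lemma 2.** The schedule $\mathcal J=\mathcal J(T,B,\epsilon)$ has length at most $B\Gamma$. For fixed $\epsilon$, it can be computed deterministically in time polynomial in $T$. Moreover:

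(a) $w_\beta(j)\ge0$ and $\sum_\beta w_\beta(j)=1$ for every $j$.

(b) $\mathbb E\,w_{h(j)}(j)\ge1-\epsilon/4$ for every $j$.

(c) For every $\mathcal I$ and every $\mathbf X$ with spectrum $\mathbf F$, the vectors
$$
\mathbf x_\beta=\sum_j w_\beta(j)\,e(\sigma_0j/T)\,\mathbf F(:,j) \tag{7}
$$
satisfy $\mathbb E\sum_\beta\|\Psi\mathbf x_\beta\|_{\mathcal I}^2\le3\|\mathbf X\|_{\mathcal I\times\mathcal J}^2$.

The proof is in Appendix B. Each $\Psi\mathbf x_\beta$ is a static graph signal whose values on $\mathcal I$ are linear combinations of entries of $\mathbf X(\mathcal I,\mathcal J)$. The sensors can therefore resolve $k$ coefficients in every bucket. This leads to the main theorem.

**Theorem 1** (lifting). Let $\mathcal J=\mathcal J(T,B,\epsilon)$. Consider any graph, any weights, and any $\mathcal I$ satisfying Assumption 1 with parameters $k,\rho,\tau$. Then every FTVGS $\mathbf X$ with spectrum $\mathbf F$ and every $(k,B,kB)$-distributed set $\Omega$ satisfy
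$$
\|\mathbf F_\Omega\|_1\le(\rho+\epsilon)\|\mathbf F\|_1+2\tau\sqrt{\omega(\Omega)}\,\|\mathbf X\|_{\mathcal I\times\mathcal J}. \tag{8}
$$

The proof is in Appendix C. It uses no property of $\Psi(\mathcal I,:)$ other than (2). Hence it also applies to redundant dictionaries and to arbitrary linear measurements in the vertex domain.

Next we choose the vertices at random and observe only part of the submatrix.

**Theorem 2.** Consider any graph with its coherence weights. Let $s\le kB$, $0<\delta<1$ and $L=\ln^3(kNT)+\ln(1/\delta)$. Run Algorithm 1 with
$$
|\mathcal I|\ge CkL,\qquad|\mathcal S|\ge CsL .
$$
With probability at least $1-\delta$, every $\mathbf X$ with spectrum $\mathbf F$ and every $(k,B,s)$-distributed $\Omega$ satisfy
$$
\|\mathbf F_\Omega\|_1\le\tfrac14\|\mathbf F\|_1+8\sqrt s\,\|\mathbf X\|_{\mathcal S}. \tag{9}
$$

The proof is in Appendix D. The factor $\Gamma$ affects only the number of instants. The numbers of vertices and samples carry only logarithmic factors.

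**Table I.** Costs for bounded coherence, omitting subpolynomial factors.

| Scheme | Signals covered | Vertices | Instants | Samples |
|---|---|---|---|---|
| Critical sampling [4], [5] | one known support of size $s$ | nonzero spectral rows | nonzero spectral columns | $s$ |
| Kronecker sensing [6], [7] | all $s$-sparse spectra | $s$ | $s$ | $s^2$ (full submatrix) |
| Theorem 2 | all $(k,B,s)$-distributed spectra, $s\le kB$ | $k$ | $B$ | $s$ |

### C. Necessary Conditions

**Proposition 1.** Use unit weights. Let $d_{\mathcal G}\le\min\{N,s\}$ and $d_{\mathcal T}\le\min\{T,s\}$, and suppose some $(d_{\mathcal G},d_{\mathcal T},s)$-distributed set has $s$ elements. If samples on $\mathcal S\subseteq\mathcal I\times\mathcal J$ distinguish all signals with $(d_{\mathcal G},d_{\mathcal T},s)$-distributed spectra, then
$$
|\mathcal I|\ge d_{\mathcal G},\qquad|\mathcal J|\ge d_{\mathcal T},\qquad|\mathcal I||\mathcal J|\ge s,\qquad|\mathcal S|\ge s. \tag{10}
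$$
Under noise of root mean square at most $\eta$, every estimator has worst-case spectral $\ell_1$ error at least $\sqrt s\,\eta$ on this class.

Conversely, take any integers $a\le N$ and $b\le T$ with $a\ge d_{\mathcal G}$, $b\ge d_{\mathcal T}$ and $ab\ge s$. The spectra in Proposition 1 are $(\mu a,b,\mu s)$-distributed for the coherence weights. Theorem 2 covers them with $\tilde O(\mu a)$ vertices, $bT^{o(1)}$ instants and $\tilde O(\mu s)$ samples. Thus, when $\mu=(NT)^{o(1)}$, the inequalities (10) describe the whole trade-off among the three costs up to $(NT)^{o(1)}$.

The next result explains why the instants are not drawn uniformly.

**Proposition 2.** Let $\mathcal G$ be the ring with $N=T\ge32$ vertices, with $\Psi(v,i)=e(vi/T)$ and unit weights. Let $\mathcal J$ be a uniformly random set of $b$ instants, and put $k=\lfloor T/32\rfloor$. With probability $1-O(b^4/T)$, there is a vertex set $\mathcal I$ with both of the following properties:

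1. Assumption 1 holds with this $k$, with $\rho=1/4$ and with a finite $\tau$.
2. Two distinct signals with $(1,1,32k)$-distributed spectra agree on $\mathcal I\times\mathcal J$.

For example, $T^{1/5}$ random instants typically fail to lift by a factor of $32$. A schedule of at most that length lifts by $T^{1/5-o(1)}$. Both propositions are proved in Appendix E.

## V. Reconstruction Framework

Suppose the observations $\mathbf y$, indexed by $\mathcal S$, satisfy $\|\mathbf X-\mathbf y\|_{\mathcal S}\le\eta$. We reconstruct by the second-order cone program
$$
\hat{\mathbf X}\in\arg\min_{\mathbf Z}\ \|\mathscr F(\mathbf Z)\|_1\quad\text{s.t.}\quad\|\mathbf Z-\mathbf y\|_{\mathcal S}\le\eta . \tag{11}
$$
It uses no information about the support. Write $\mathbf F=\mathscr F(\mathbf X)$ and $\hat{\mathbf F}=\mathscr F(\hat{\mathbf X})$. For $s\le kB$, let $\operatorname{tail}(\mathbf F)$ be the minimum of $\|\mathbf F_{\Omega^c}\|_1$ over all $(k,B,s)$-distributed sets $\Omega$.

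**Theorem 3.**

(a) In the setting of Theorem 1, suppose $\rho+\epsilon<1/2$ and $\mathcal S=\mathcal I\times\mathcal J$. For every $\mathbf X$ and every admissible $\mathbf y$,
$$
\|\hat{\mathbf F}-\mathbf F\|_1\le\frac{2\operatorname{tail}(\mathbf F)+8\tau\sqrt s\,\eta}{1-2\rho-2\epsilon}.
$$

(b) On the event of Theorem 2, for every $\mathbf X$ and every admissible $\mathbf y$,
$$
\|\hat{\mathbf F}-\mathbf F\|_1\le4\operatorname{tail}(\mathbf F)+64\sqrt s\,\eta .
$$

The proof is in Appendix F. Each bound also controls $|\hat{\mathbf X}(v,t)-\mathbf X(v,t)|$ at every entry, including those whose row and column were both unobserved. For a distributed spectrum and $\eta=0$, recovery is exact.

For unit weights, the static hypothesis in (a) is necessary apart from the margin $\epsilon$. A vector violating the static null space property, placed in one column of the spectrum, violates the joint null space property for every choice of instants.

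## VI. Discussion

1. *Signals of full rank.* Suppose every graph mode is active and oscillates at its own unknown temporal frequency. The signal then has rank $N$. If $\mu=N^{o(1)}$ and $N\le T\le N^{O(1)}$, then for every fixed $0<\alpha<1$, one design with $N^{\alpha+o(1)}$ vertices and $N^{1-\alpha+o(1)}$ instants recovers all such signals.

2. *A deterministic design on rings.* The one-vertex graph satisfies Assumption 1 with parameters $1,0,1$. By Theorem 1, the list $\mathcal J(N,k,1/8)$, read as vertices of a ring, therefore satisfies Assumption 1 with parameters $k,1/8,2$. A second application gives a deterministic $kN^{o(1)}\times BT^{o(1)}$ submatrix that recovers all $(k,B,kB)$-distributed spectra.

3. *Limitations.* The factor $\Gamma$ is large at practical sizes, so the saving in instants is asymptotic. Temporal frequencies lie on the discrete Fourier grid. We prove optimal-order noise bounds in the spectral $\ell_1$ norm for bounded coherence, but not in the Frobenius norm. Finally, the vertex set in Proposition 2 depends on the instants. We do not know whether Theorem 2 holds for uniform instants drawn independently of the vertices.

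## VII. Conclusion

One schedule of $BT^{o(1)}$ instants multiplies by $B$ the sparsity that a sensor set can recover, provided the joint spectrum is distributed and the static null space property holds with a fixed margin. Combined with random vertices and entries, it gives a subset sampling design that is stable for all such signals at once. For graphs of subpolynomial coherence, this determines the required numbers of vertices, instants and samples up to subpolynomial factors.

## Appendix A: Proof of Lemma 1

*Existence of the fixed maps.* Choose the values of $\Sigma$ independently and uniformly. Apply Hoeffding's inequality to the real and imaginary parts in (3). The probability of failure for some $\Delta$ is at most $4(T-1)\exp(-2^\ell\gamma^2/4)\le1-1/T$.

For (4), choose the maps one at a time. A uniform $\phi_a$ has $\mathbb E\,2^{\operatorname{agr}(a,a')}=(1+1/(2\ell))^\ell<2$ for each earlier $a'$, so a suitable choice exists.

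*Step 1: one digit.* Let $f(x)=(1-q\operatorname{dist}(x,\mathbb Z))_+$. Averaging over the shift shows that two frequencies with difference $\Delta$ receive the same $a$-th digit with probability $\mathbb Ef(\sigma_a\Delta/T)$.

The function $f$ is $q$ times the autocorrelation of an interval of length $1/q$. Its Fourier coefficients are therefore nonnegative, and they sum to $f(0)=1$. Let $o=o(\Delta)$ be the order of $\Delta$ in $\mathbb Z_T$. Each $\sigma_a$ is the image under $\Sigma$ of a uniform input, so (3) gives
$$
\mathbb Ef(\sigma_a\Delta/T)\le\gamma+\sum_{m:\,o\mid m}\hat f(m)
=\gamma+\frac1o\sum_{c=0}^{o-1}f(c/o)\le\gamma+\frac1o+\frac1q . \tag{12}
$$
The last inequality bounds the terms with $c\ne0$ by $\int f=1/q$. For $\Delta\ne0$, the right side is at most $3/4$.

There are at most $o$ elements of order $o$. For any nonempty set $U\subseteq\mathbb Z_T$ and any $j$, splitting at order $\sqrt{|U|}$ gives $\sum_{j'\in U}1/o(j-j')\le2\sqrt{|U|}$. Hence two independent uniform elements of $U$ receive the same digit with probability at most
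$$
1/q+\gamma+2/\sqrt{|U|}. \tag{13}
$$

*Step 2: one phase.* Consider a phase with $r$ digits, array $y$ and shifts $\theta$. Let $|U|\ge\gamma^{-2}q^{2r}$, and let $j^*$ be uniform in $U$. We claim that
$$
\Pr\big[\text{more than }4|U|q^{-r}\text{ elements of }U\text{ share all }r\text{ digits of }j^*\big]\le6rq\gamma. \tag{14}
$$

Let $Z_1,\dots,Z_r$ be the digits of $j^*$, and let $H$ denote entropy in nats. Fix $a$. Condition on all shifts other than the $a$-th, and on all bits of $y$ not read by the $a$-th multiplier.

For each $j\in U$ and $a'<a$, digit $a'$ of $j$ is now a function of only $\operatorname{agr}(a,a')$ remaining bits. Partition $U$ according to the tables of these functions. By (4), there are at most $q^{2r}$ parts. If $U'$ is the part containing $j^*$, then
$$
\mathbb E|U'|^{-1/2}\le\big(\mathbb E|U'|^{-1}\big)^{1/2}\le(q^{2r}/|U|)^{1/2}\le\gamma .
$$

The part $U'$ and the array $y$ determine $Z_1,\dots,Z_{a-1}$. Conditioning on $U'$ in place of these digits can thus only decrease the entropy of $Z_a$. Given $U'$, the frequency $j^*$ is uniform in $U'$ and independent of the remaining bits and the $a$-th shift, which are still uniform.

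Entropy is at least minus the logarithm of the collision probability. So (13) and Jensen's inequality give
$$
H(Z_a\mid Z_1,\dots,Z_{a-1},y,\theta)\ge-\ln(1/q+3\gamma)\ge\ln q-3q\gamma .
$$

For given $y,\theta$, let $\alpha(z)$ be the fraction of $U$ with digit string $z$. Put $\varphi(x)=x\ln x-x+1\ge0$. The chain rule yields
$$
\mathbb E\sum_zq^{-r}\varphi\big(q^r\alpha(z)\big)=r\ln q-H(Z_1,\dots,Z_r\mid y,\theta)\le3rq\gamma .
$$
Since $\varphi(x)\ge x/2$ for $x\ge4$, the expected mass of the strings with $\alpha(z)>4q^{-r}$ is at most $6rq\gamma$. This proves (14).

*Step 3: all phases.* Let $j^*$ be uniform in a nonempty set $R$ with $|R|\le B$. Let $R_p$ consist of the elements of $R$ that share all digits of $j^*$ from the first $p$ phases. Given the randomness of those phases and the set $R_p$, the frequency $j^*$ is uniform in $R_p$.

Initially $|R_0|\le K_0$. Suppose $|R_p|\le K_p$. If $|R_p|\le K_{p+1}$, then also $|R_{p+1}|\le K_{p+1}$. Otherwise
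$$
|R_p|>K_{p+1}\ge\gamma^{-2}q^{2n_p},
$$
because $u_{p+1}\ge2n_p$. Then (14) gives $|R_{p+1}|\le4K_pq^{-n_p}=K_{p+1}$, except with probability $6n_pq\gamma$. Therefore $|R_P|\le K_P$, except with probability $6u_0q\gamma=\epsilon/8$.

On this event, (12) shows that another element of $R_P$ shares the last $n_*$ digits of $j^*$ with probability at most $K_P(3/4)^{n_*}\le\epsilon/8$. So $j^*$ is the only element of $R$ in its bucket with probability at least $1-\epsilon/4$. The lemma follows. ∎

## Appendix B: Proof of Lemma 2

(a) Let $\zeta$ have the Fejér kernel as its density on $\mathbb R/\mathbb Z$. Then $g(x-c/q)$ is the probability that $x-\zeta$ lies in the cell $[c/q,(c+1)/q)$. These numbers are nonnegative and sum to one over $c$. Taking products proves (a).

(b) The kernel is at most $1/(4Q\operatorname{dist}(x,\mathbb Z)^2)$. Hence $\Pr[\operatorname{dist}(\zeta,\mathbb Z)>d]\le1/(2Qd)$ for $d>0$. For uniform $x$, the points $x$ and $x-\zeta$ lie in different cells with probability at most $qd+1/(2Qd)$. Taking $d=(2qQ)^{-1/2}$ and summing over the digits gives
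$$
\mathbb E\big(1-w_{h(j)}(j)\big)\le n\sqrt{2q/Q}\le\epsilon/4 .
$$

(c) Expanding each factor of $w_\beta$ and using (1), we obtain
$$
\Psi\mathbf x_\beta=\sum_{\mathbf m}\Big(\prod_a\hat g(m_a)\,e\big(m_a(\theta_a-\beta_a/q)\big)\Big)\,\mathbf X\Big(:,\ \sigma_0+\sum_am_a\sigma_a\Big).
$$
Distinct $\mathbf m$ give orthogonal functions of $\theta$. There are $q^n$ buckets, so (5) gives
$$
\mathbb E\sum_\beta\|\Psi\mathbf x_\beta\|_{\mathcal I}^2=\sum_{t\in\mathcal J_0}\nu(t)\,\|\mathbf X(:,t)\|_{\mathcal I}^2 .
$$
Since $0\le g\le1$, we have $q\sum_m|\hat g(m)|^2=q\int g^2\le1$. Thus $\sum_t\nu(t)\le1$ and $|\mathcal J|\le3|\mathcal J_0|$. It follows that $\nu(t)$ is at most $3/|\mathcal J|$ times the multiplicity of $t$, which proves (c).

*Length.* Put $\lambda=(\ln B)^{1/3}+\Lambda$. We have $u_0\le(\ln B)^{2/3}+1$ and $u_{p+1}\le4u_p/5$, so $P=O(\Lambda)$. The definitions then give
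$$
\ln q,\ \ell,\ n_*=O(\lambda),\qquad n=O(\lambda^2),\qquad\ln(n/\epsilon)=O(\Lambda).
$$
The multipliers use $\ell+2\ell^2P+\ell n_*=O(\Lambda\lambda^2)$ bits. Since $q^{u_0}\le qB$, the number of vectors $\mathbf m$ is at most
$$
(2Q)^n\le qB\cdot q^{n_*}\,(66n^2/\epsilon^2)^n=B\exp(O(\Lambda\lambda^2)).
$$
Multiplying the two counts proves $|\mathcal J|\le B\Gamma$.

*Computation.* The method of conditional expectations, applied to the exponential moments in the Hoeffding bound of Appendix A, finds $\Sigma$ in time polynomial in $T$ and $2^\ell$. Each $\phi_a$ is found by searching $(2\ell)^\ell\le\Gamma$ candidates. Enumerating all bit strings and all $\mathbf m$ gives $\mathcal J_0$, and gives each $|\mathcal J_0|\nu(t)$ to within $1/2$. This accuracy suffices to choose the multiplicities. For fixed $\epsilon$, every step is polynomial in $T$. ∎

## Appendix C: Proof of Theorem 1

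We first extend Lemma 1 to nonnegative values $v_j$ on a set $R$ of at most $B$ frequencies. Taking the maximum over an empty set to be zero,
$$
\mathbb E\sum_\beta\max_{j\in R:\,h(j)=\beta}v_j
=\int_0^\infty\mathbb E\big|h(\{j\in R:v_j>v\})\big|\,dv
\ge(1-\epsilon/4)\sum_{j\in R}v_j. \tag{15}
$$

*Step 1: selecting coefficients within each bucket.* Replace each $(i,j)\in\Omega$ by $\omega_i$ tokens, each of value $|\mathbf F(i,j)|/\omega_i$. List the tokens column by column and deal them cyclically into $k$ classes. A column has at most $k$ tokens, so the tokens of one class lie in distinct columns. There are at most $kB$ tokens in all, so each class has at most $B$.

Given $h$, make two selections, breaking ties by a fixed order.

- Among the tokens in the same class and bucket, keep one of largest value. Let $a_{ij}\in[0,1]$ be the fraction of the tokens of $(i,j)$ that are kept.
- Among the elements of $\Omega$ in the same row and bucket, mark one with largest $|\mathbf F(i,j)|$. Let $b_{ij}$ be $1$ if $(i,j)$ is marked and $0$ otherwise.

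Apply (15) to every class and to every row of $\Omega$. Each of the sums $\sum_\Omega(1-a_{ij})|\mathbf F(i,j)|$ and $\sum_\Omega(1-b_{ij})|\mathbf F(i,j)|$ has expectation at most $(\epsilon/4)\|\mathbf F_\Omega\|_1$.

For $a,b,w\in[0,1]$ we have $1-abw\le(1-a)+(1-b)+(1-w)$. With Lemma 2(b), this gives
$$
\mathbb E\sum_{(i,j)\in\Omega}a_{ij}b_{ij}\,w_{h(j)}(j)\,|\mathbf F(i,j)|\ge(1-3\epsilon/4)\|\mathbf F_\Omega\|_1. \tag{16}
$$

Define $\xi_\beta(i)=a_{ij}$ if $(i,j)$ is the marked element of row $i$ in bucket $\beta$. If there is no such element, put $\xi_\beta(i)=0$. The weight $\omega(\xi_\beta)$ is at most the number of tokens kept in bucket $\beta$. Consequently,
$$
\omega(\xi_\beta)\le k,\qquad\sum_\beta\omega(\xi_\beta)\le\omega(\Omega). \tag{17}
$$
With $\mathbf x_\beta$ as in (7), we estimate the following quantity from both sides:
$$
W=\mathbb E\sum_\beta\sum_i\xi_\beta(i)\,|\mathbf x_\beta(i)| .
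$$

*Step 2: lower bound.* The selections and the filters do not depend on $\sigma_0$. For any $i,j,\beta$, property (3) gives
$$
\mathbb E_{\sigma_0}|\mathbf x_\beta(i)|
\ge\big|\mathbb E_{\sigma_0}\mathbf x_\beta(i)\,e(-\sigma_0j/T)\big|
\ge w_\beta(j)|\mathbf F(i,j)|-\gamma\sum_{j'}w_\beta(j')|\mathbf F(i,j')| .
$$
Use this with the marked element of each row and bucket, multiply by $\xi_\beta(i)$, and sum. By Lemma 2(a), the subtracted terms total at most $\gamma\|\mathbf F\|_1$. Since $\gamma\le\epsilon/4$, inequality (16) yields
$$
W\ge\|\mathbf F_\Omega\|_1-\epsilon\|\mathbf F\|_1. \tag{18}
$$

*Step 3: upper bound.* By (17), Assumption 1 applies to each pair $(\mathbf x_\beta,\xi_\beta)$. Lemma 2(a) gives $\sum_\beta\|\mathbf x_\beta\|_1\le\|\mathbf F\|_1$. The Cauchy–Schwarz inequality, (17) and Lemma 2(c) now give
$$
\begin{aligned}
W&\le\rho\|\mathbf F\|_1+\tau\sqrt{\omega(\Omega)}\Big(\mathbb E\sum_\beta\|\Psi\mathbf x_\beta\|_{\mathcal I}^2\Big)^{1/2}\\
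&\le\rho\|\mathbf F\|_1+\sqrt3\,\tau\sqrt{\omega(\Omega)}\,\|\mathbf X\|_{\mathcal I\times\mathcal J}.
\end{aligned}
$$
Together with (18), this proves (8). ∎

## Appendix D: Proof of Theorem 2

We use the following case of [22, Theorem 1.1]. There are absolute constants $\kappa,c_0,c_1>0$ with this property. Let $\mathbf z_1,\dots,\mathbf z_m$ be independent copies of a random vector $\mathbf z\in\mathbb C^d$ whose entries have modulus at most one. Let $\mathcal K\subseteq\{\mathbf f:\|\mathbf f\|_1\le\sqrt r\}$ and $0<\delta_0<\kappa$, and suppose
$$
m\ge c_0\delta_0^{-2}\,r\,(1+\ln d)\ln^2(r/\delta_0).
$$
Then, with probability at least $1-2\exp(-\delta_0^2m/r)$,
$$
\sup_{\mathbf f\in\mathcal K}\Big|\frac1m\sum_l|\langle\mathbf f,\mathbf z_l\rangle|^2-\mathbb E|\langle\mathbf f,\mathbf z\rangle|^2\Big|
\le c_1\delta_0\Big(1+\sup_{\mathbf f\in\mathcal K}\mathbb E|\langle\mathbf f,\mathbf z\rangle|^2\Big).
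$$
No condition on the covariance of $\mathbf z$ is required.

Take $\mathcal K=\{\mathbf f:\|\mathbf f\|_1\le\sqrt r,\ \mathbb E|\langle\mathbf f,\mathbf z\rangle|^2=1\}$ and fix $\delta_0$ with $2c_1\delta_0\le3/4$. The empirical mean square is then at least $1/4$ on $\mathcal K$. By homogeneity, every $\mathbf f$ satisfies
$$
\big(\mathbb E|\langle\mathbf f,\mathbf z\rangle|^2\big)^{1/2}\le\frac{\|\mathbf f\|_1}{\sqrt r}+2\Big(\frac1m\sum_l|\langle\mathbf f,\mathbf z_l\rangle|^2\Big)^{1/2}. \tag{19}
$$
In both applications below, $m\ge CrL$ makes the failure probability at most $\delta/2$.

*Vertices.* Apply (19) to evaluation of $\Psi\mathbf x$ at a uniform vertex, with $r=256k$. The columns of $\Psi$ are orthogonal, so
$$
\Big(\sum_i\frac{|\mathbf x(i)|^2}{\mu_i}\Big)^{1/2}\le\frac{\|\Psi\mathbf x\|_2}{\sqrt N}\le\frac{\|\mathbf x\|_1}{16\sqrt k}+2\|\Psi\mathbf x\|_{\mathcal I}.
$$
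By Cauchy–Schwarz, $\sum_i\xi(i)|\mathbf x(i)|$ is at most $\sqrt{\omega(\xi)}$ times the left side. Hence Assumption 1 holds with $\rho=1/16$ and $\tau=2$.

*Instants.* Theorem 1 with $\epsilon=1/16$ gives
$$
\|\mathbf F_\Omega\|_1\le\tfrac18\|\mathbf F\|_1+4\sqrt s\,\|\mathbf X\|_{\mathcal I\times\mathcal J}.
$$

*Entries.* Condition on $\mathcal I$. Apply (19) to evaluation of (1) at a uniform entry of $\mathcal I\times\mathcal J$, with $r=1024s$. This gives, for all $\mathbf X$,
$$
\|\mathbf X\|_{\mathcal I\times\mathcal J}\le\frac{\|\mathbf F\|_1}{32\sqrt s}+2\|\mathbf X\|_{\mathcal S}.
$$
The last two inequalities imply (9). ∎

## Appendix E: Proofs of Propositions 1 and 2

*Proposition 1.* Sampling must be injective on the space of spectra supported on any fixed distributed set.

For $d_{\mathcal G}$ entries in one column, the samples depend on at most $|\mathcal I|$ linear forms. For $d_{\mathcal T}$ entries in one row, they depend on at most $|\mathcal J|$ linear forms. A support of size $s$ requires $s$ distinct samples, all lying in $\mathcal I\times\mathcal J$. This proves (10).

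On a support of size $s$, choose independent random coefficients $\pm\eta/\sqrt s$. Since $|\Psi(v,i)|\le1$, we have $\mathbb E\|\mathbf X\|_{\mathcal S}^2\le\eta^2$. For some choice of signs, both $\mathbf X$ and $-\mathbf X$ are therefore consistent with zero observations. Their spectra are $2\sqrt s\,\eta$ apart in $\ell_1$, so any estimate errs by at least $\sqrt s\,\eta$ on one of them. ∎

*Proposition 2.* For $b$ independent uniform instants, each equality of two instants and each nontrivial equality of two differences has probability at most $2/T$. Conditioning on distinct instants gives a uniform set. So, with probability $1-O(b^4/T)$, all differences of ordered pairs of distinct elements of $\mathcal J$ are distinct. Assume this, and put $\mathcal I=\mathbb Z_T\setminus\mathcal J$.

If $\Psi\mathbf x$ vanishes on $\mathcal I$, then $\mathbf x(i)=\sum_{v\in\mathcal J}c_ve(-vi/T)$ for some coefficients $c_v$. Apply Parseval's identity to $|\mathbf x(i)|^2$. Since the differences are distinct, for uniform $i$ we get
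$$
\mathbb E_i|\mathbf x(i)|^4\le2\big(\mathbb E_i|\mathbf x(i)|^2\big)^2 .
$$
Hölder's inequality then gives $\|\mathbf x\|_2\le\sqrt{2/T}\,\|\mathbf x\|_1$. Any $k$ entries of $\mathbf x$ thus carry at most a fraction $\sqrt{2k/T}\le1/4$ of its $\ell_1$ norm. As explained in Section III, this gives Assumption 1 with $\rho=1/4$ and a finite $\tau$.

Now let $\mathbf X(v,t)$ equal $1$ when $v=t$ and $0$ otherwise. This travelling pulse vanishes on $\mathcal I\times\mathcal J$. Its spectrum consists of the $T$ entries $\mathbf F(i,-i)=1/T$. Split them into two nearly equal parts, and write $\mathbf X=\mathbf X_1-\mathbf X_2$ accordingly. Both spectra are $(1,1,32k)$-distributed, because $\lceil T/2\rceil\le32k$. The two signals are distinct and agree on $\mathcal I\times\mathcal J$. ∎

## Appendix F: Proof of Theorem 3

Let $\mathbf H=\hat{\mathbf F}-\mathbf F$, and let $\Omega$ attain $\operatorname{tail}(\mathbf F)$. Since $\mathbf X$ is feasible in (11), we have $\|\mathbf F+\mathbf H\|_1\le\|\mathbf F\|_1$. The triangle inequality on $\Omega$ and on $\Omega^c$ gives
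$$
\|\mathbf H\|_1\le2\|\mathbf H_\Omega\|_1+2\operatorname{tail}(\mathbf F).
$$
Also $\|\hat{\mathbf X}-\mathbf X\|_{\mathcal S}\le2\eta$. Apply (8) or (9) to $\hat{\mathbf X}-\mathbf X$, substitute the resulting bound on $\|\mathbf H_\Omega\|_1$, and rearrange. This gives (a) and (b), respectively. ∎
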